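# GRADIENTS CAN REPLACE SEARCH: GLOBALLY NEAR-OPTIMAL PLANNING IN CHAOTIC CONTINUOUS CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planners for continuous control, such as D3P (Zhu et al., 2023), substitute gradient steps for tree search. Their guarantees are local, and chaotic dynamics are the standard example on which gradients fail. We prove that on a natural class of chaotic systems, a first-order planner essentially matches exhaustive search. The class contains random Fourier-feature networks of polynomial width, and the rewards are Gaussian. For $m$-dimensional actions and a long lookahead $k$, no planner earns more than $(1+o(1))\sqrt{D\lambda mk}$ per step, where $\lambda$ is the Lyapunov exponent and $D$ is the squared distance at which trajectories saturate. Our Chaos-Annealed Planner (CAP) earns an explicit fraction $\kappa-\varepsilon$ of the optimum, without a warm start. Its number of gradient calls per step does not depend on the dimensions, the lookahead or the horizon. If small squared distances at most double in one step, then $\kappa>1-3\cdot10^{-9}$. With noisy actuators, CAP attains the same fraction of the limit set by their Shannon capacity.

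## 1 INTRODUCTION

A model of the environment can be used to optimize actions at decision time. With finitely many actions, this is done by tree search. Zhu et al. (2023) single out two obstacles in continuous control: (1) the candidates form a continuum, and (2) changing one action changes what the later ones should be. Their D3P planner answers both with first-order updates that respect the order of time, and it outperforms sampling-based planners in their experiments. Its analysis concerns one update near an optimal action sequence, so a good initialization is assumed.

This leaves open the question behind the method: *how much of the value of exhaustive search can gradients recover?* In the worst case they recover nothing, because a smooth reward can hide a narrow peak. The question therefore has to be asked about typical systems. Wide random networks have an ordered phase and a chaotic phase (Sompolinsky et al., 1988; Poole et al., 2016). In the chaotic phase, gradients explode and the return oscillates on exponentially small scales. This is known as the curse of chaos (Parmas et al., 2018; Metz et al., 2021).

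We show that in the chaotic phase, gradients recover almost all of the value. Each successive reward depends on the past actions at a scale finer by the factor $e^{-\lambda}$. After a rescaling, the return is thus a sum of copies of one random function at geometrically spaced scales, and its covariance is nearly logarithmic. For such a covariance, the gain from following gradients scale by scale equals the bound obtained by counting distinguishable trajectories. The only loss comes from the discreteness of time, and it is exponentially small in $1/\lambda$.

We make three contributions. (1) We bound the return of every planner with a given lookahead, regardless of its computing power. (2) We design CAP and prove that it attains this bound up to the factor $\kappa$, for every action dimension including $m=1$. (3) We show that the result covers finite networks and noisy actuators, and that chaos, lookahead and gradients are each needed. The results hold on average over rewards and are asymptotic in the lookahead.

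## 2 RELATED WORK

**Gradient-based planning:** Guarantees for nonlinear trajectory optimization are mostly local or concern stationary points (Zhu et al., 2023; Pfrommer et al., 2023; Xu & Shames, 2026). Roulet et al. (2025) reach a global optimum when the linearized dynamics are surjective and the costs are gradient dominated, which rules out spurious optima. Recent planners inject or anneal noise (Xue et al., 2025; Psenka et al., 2026).

**Control of chaos:** Shinbrot et al. (1990) use sensitivity to reach a target with tiny controls. Pires et al. (1996) lengthen the optimization window gradually in data assimilation. Chen & Wornell (1998) use chaotic maps as codes. Random high-dimensional control problems have been studied with the methods of statistical physics (Urbani, 2021; Louis-Sarrola et al., 2026).

**Random landscapes:** The inner loop of CAP is a Euclidean form of the spin glass algorithms of Subag (2021), Montanari (2019) and El Alaoui et al. (2021). The orthogonal increments and the integral (5) come from these works. Huang & Sellke (2023) treat a fixed number of groups of variables whose dimensions diverge. Benning & Döring (2024) use Gaussian conditioning related to our Lemma 5. Logarithmic covariance is a known borderline between glassy phases (Fyodorov & Sommers, 2007), and greedy search is nearly optimal for its analogue on binary trees (Aldous, 1992; Addario-Berry & Maillard, 2020). Nearly constant periodic corrections also occur in branching processes (Biggins & Bingham, 1991).

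We build on the work on **random landscapes** and on the information inequality of Russo & Zou (2016). What is new is the reduction of chaotic control to a logarithmic landscape, a causal planner that exploits it, and the matching bound for all planners. To our knowledge, no earlier result gives an efficient planner a comparable global guarantee on a high-dimensional chaotic system.

## 3 PRELIMINARIES

**Planning problem.** States lie in $\mathbb R^d$ and actions lie in the unit ball of $\mathbb R^m$. The initial state $x_1$ is fixed, and $x_{h+1}=f(x_h,a_h)$ for a known $C^1$ map $f$. A *plan* $a=(a_1,\dots,a_H)$ has rewards and return
$$r_h(a)=\langle\theta_h,x_{h+1}(a)\rangle,\qquad J(a)=\sum_{h=1}^H r_h(a),$$
where the $\theta_h$ are independent standard Gaussian vectors. If the states have constant norm, maximizing $J$ is least-squares tracking of a random reference. Expectations are taken with $f$ fixed, so every fixed plan has expected return zero.

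**Lookahead.** A planner has *lookahead $k$* if $a_h$ depends only on $\theta_1,\dots,\theta_{h+k-1}$ and on independent randomness. Let $V_k$ be the supremum of $\mathbb EJ$ over all such planners. In particular, $V_H=\mathbb E\max_aJ(a)$ is the value of exhaustive search. A *gradient call* is one rollout of at most $k$ steps followed by one backward pass.

**Isotropic dynamics.** A *profile* is a function $\psi(s)=\int(1-e^{-us})\,\nu(du)$, where $\nu$ is a nonzero finite measure on $(0,\infty)$ with a finite third moment. Smooth stationary kernels that are isotropic in every dimension have mean squared increments of this form (Schoenberg, 1938). We consider dynamics that map the squared distance $s$ to approximately $\psi(s)$. For state-action pairs $z,z'$, put
$$\mathcal E(z,z')=|f(z)-f(z')|^2-\psi(|z-z'|^2).$$

**Assumption 1.** *There is $\delta\le1$ such that, for every $h\le H$ and all state-action pairs $z_1,\dots,z_4$ reachable at step $h$,*
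$$|\mathcal E(z_1,z_3)-\mathcal E(z_1,z_4)-\mathcal E(z_2,z_3)+\mathcal E(z_2,z_4)|\le\delta\,|z_1-z_2|\,|z_3-z_4|. \tag{1}$$

This is a deterministic condition on $f$. Proposition 1 verifies it for random networks.

**Chaos.** Let $\chi=\psi'(0)$. The dynamics are *chaotic* if $\chi>1$. In that case $\lambda=\frac12\log\chi$ is the Lyapunov exponent. Since $\psi$ is bounded and strictly concave, it has a unique positive fixed point $D$, and $\psi'(D)<1$. The growth of an infinitesimal perturbation up to saturation is described by the function (see Lemma 1)
$$\Psi(s)=\lim_{j\to\infty}\psi^{\circ j}(\chi^{-j}s),\qquad \Psi(\chi s)=\psi(\Psi(s)). \tag{2}$$

**Notations.** We write $k_t=\min(t,k)$ and
$$U_k=\sum_{t=1}^H\sqrt{D\lambda m\,k_t}.$$
Logarithms are natural, $I$ denotes mutual information and $\mathrm{Ent}$ denotes entropy.

## 4 PLANNING IN CHAOTIC SYSTEMS

We first derive CAP and state its guarantee. We then turn to finite networks and imprecise actuators. All proofs are in Appendix A.

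### 4.1 Chaos-Annealed Planning

CAP processes the rewards in blocks $T+1,\dots,T+L$ of constant length $L$. It improves a block by revising the earlier actions that have not yet been executed. With $w=\lceil\sqrt k\rceil$, the revised steps are
$$\mathcal W=\{j\ge1:\ T+L-k<j\le T-w\}.$$

To handle obstacle (2), we shrink each revision by the factor by which the dynamics will amplify it. Let $N=m|\mathcal W|$. For $y=(y_j)_{j\in\mathcal W}$ in the unit ball of $\mathbb R^N$, define
$$a_j(y)=a_j+\chi^{(j-T-1)/2}y_j\quad(j\in\mathcal W),\qquad G(y)=\sum_{t=T+1}^{T+L}r_t(a(y)), \tag{3}$$
and leave the other actions unchanged. Such a revision barely disturbs the earlier blocks. It also makes $G$ almost isotropic:
$$\mathbb E\,(G(y)-G(y'))^2\approx S(|y-y'|^2),\qquad S(s)=\sum_{i=1}^L\Psi(\chi^is). \tag{4}$$

To handle obstacle (1), we average gradients over probes at a shrinking radius and step along the new component of the average. With many small steps, the gain approaches
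$$\sqrt N\int_{\chi^{-L}}^1\sqrt{|S''(s)|/2}\;ds. \tag{5}$$

**Algorithm 1** Chaos-Annealed Planner (CAP)

```
Require: lookahead k; integers L, p, M; any initial plan a with
         |a_h| <= 1/2, chosen independently of the rewards.
 1: q_i = (1/2) χ^(-L(i-1)/p) for i = 1..p, and q_(p+1) = 0.
 2: for T = L, 2L, ... with T + L <= H do
 3:     Execute the pending actions a_j with j <= T + L - k.
 4:     If N <= p(M+1), skip this block.
 5:     y = 0, and 𝒱 = the zero subspace of R^N.
 6:     for i = 1, ..., p do
 7:         Pick orthonormal u_1..u_M orthogonal to 𝒱. Add them to 𝒱.
 8:         g_i = (1/M) Σ_l ∇G(y + sqrt(q_i) u_l).         # Probe.
 9:         e_i = normalized component of g_i orthogonal to 𝒱.
10:         y = y + sqrt(q_i - q_(i+1)) e_i. Add e_i to 𝒱. # Step.
11:     end for
12:     a = a(y), as in Equation 3.
13: end for
14: Execute the remaining actions.
```

Each summand of $S$ rises from $0$ to $D$ around its own scale, so $S(s)$ is close to $\frac D{2\lambda}\log s$ plus a constant. For an exact logarithm, (5) would equal $L\sqrt{D\lambda N}$. The correction for discrete time is the factor
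$$\kappa=\frac1{2\lambda}\int_0^{2\lambda}\sqrt{P(\tau)}\,d\tau,\qquad P(\tau)=\frac{2\lambda}D\sum_{i\in\mathbb Z}\omega(\chi^ie^\tau),\qquad\omega(s)=s^2|\Psi''(s)|. \tag{6}$$

**Theorem 1.** *Let $\psi$ be a profile with $\chi>1$, and let $\varepsilon>0$. There are $K,L,p,M$, depending only on $\psi$ and $\varepsilon$, with the following property. Let $m$ and $d$ be arbitrary, let $K\le k\le H$, and let Assumption 1 hold with $\delta\le1/(Kk)$. Then CAP has lookahead $k$, makes at most $K$ gradient calls per block, and satisfies*
$$(\kappa-\varepsilon)\,U_k\ \le\ \mathbb E\,J(a^{\rm CAP})\ \le\ V_k\ \le\ (1+\varepsilon)\,U_k .$$

The upper bound has a simple meaning. At each step, the dynamics magnify another $\lambda$ nats of each of the $mk$ pending coordinates. A planner that puts $I$ nats of information about a reward into the state earns at most about $\sqrt{DI}$ from it.

The factor $\kappa$ has a lower bound that depends on the profile only through $\chi$.

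**Corollary 1.** *With $\xi=2\pi/\log\chi$,*
$$1\ \ge\ \kappa\ \ge\ 1-\sum_{l\ge1}\frac{\pi l\xi\,(1+l^2\xi^2)}{\sinh(\pi l\xi)} .$$
*In particular, $\kappa>1-3\cdot10^{-9}$ for $\chi\le2$, $\kappa>0.9995$ for $\chi\le4$, and $\kappa>0.97$ for $\chi\le10$.*

For example, let $1<\chi\le2$ and let $k=H$ be large. Then $O(H)$ gradient calls produce a plan whose expected gap to the global maximum is at most $10^{-8}\,\mathbb E\max_aJ(a)$.

### 4.2 Finite networks and imprecise actuators

Consider the random Fourier-feature network (Rahimi & Recht, 2007)
$$f(z)=n^{-1/2}\big(\cos(\sqrt\chi\,Wz),\ \sin(\sqrt\chi\,Wz)\big)\in\mathbb R^{2n},\qquad z=(x,a). \tag{7}$$
Here $W\in\mathbb R^{n\times(2n+m)}$ has independent standard Gaussian entries, and $|x_1|=1$. The same $W$ is used at every step.

**Proposition 1.** *For each $\chi>0$ there is $C$ such that the following holds for all $\delta\in(0,1]$. If $n\ge C\delta^{-2}mH^2\log(2mH/\delta)$, then with probability at least $1-e^{-H}$ the network (7) satisfies Assumption 1 with $\psi(s)=2(1-e^{-\chi s/2})$.*

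Theorem 1 therefore applies to explicit, time-invariant systems of polynomial size.

Exploiting chaos requires precise actions, and the next result says what precision is worth. Suppose that a controller issues commands of norm at most $1-\sigma$. The executed action is the command plus independent noise, uniform in the ball of radius $\sigma$, and the controller observes it afterwards. CAP handles this by overwriting $a_j$ with the executed action.

**Theorem 2.** *Let $\chi>1$ and $\varepsilon>0$, and put $k=\lfloor\lambda^{-1}\log(1/\sigma)\rfloor$. There is $K=K(\psi,\varepsilon)$ such that the following holds if $k\ge K$, $H\ge Kk$, and Assumption 1 holds with $\delta\le1/(Kk)$. Every controller, even one that knows all rewards in advance, has expected return at most*
$$(1+\varepsilon)\,H\sqrt{Dm\log(1/\sigma)} .$$
*CAP, with lookahead $k$ and at most $K$ gradient calls per block, has expected return at least $(\kappa-\varepsilon)H\sqrt{Dm\log(1/\sigma)}$.*

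The quantity $m\log(1/\sigma)$ is the capacity of the actuator, to leading order. So CAP converts almost all of this capacity into reward, and a lookahead logarithmic in $1/\sigma$ suffices.

## 5 ABLATION STUDIES

We now remove the ingredients one at a time. Let $\bar D=2\psi(\infty)+4$.

**Proposition 2.** *Let Assumption 1 hold.*

*(a) If $\chi<1$ and $\delta\le1-\chi$, then $V_H\le H\sqrt{m(1+\chi)/(1-\chi)}$.*

*(b) A planner that learns about each $\theta_t$ only from at most $Q$ adaptive evaluations of $r_t$ has expected return at most $H\sqrt{\bar DQ}$.*

*(c) The best of $Q$ plans chosen independently of the rewards has expected return at most $\sqrt{2\bar DH\log Q}$.*

**Is lookahead necessary?** Yes. By Theorem 1, a bounded lookahead gives return $O(\sqrt m\,H)$, while full lookahead gives order $\sqrt m\,H^{3/2}$. Almost all of the return comes from revising actions in view of much later rewards.

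**Is chaos necessary?** By (a), even exhaustive search gets only $O(\sqrt m\,H)$ in the ordered phase.

**Are gradients necessary?** By (b), a zero-order planner such as the cross-entropy method must evaluate each reward $\Omega(mk)$ times to earn a constant fraction of $U_k$. CAP differentiates each reward $O(1)$ times. By (c), random shooting over whole plans needs $e^{\Omega(mH^2)}$ candidates to earn a constant fraction of $U_H$.

**Is a good initialization necessary?** No. The initial plan is arbitrary, and CAP changes each action by only $O(\chi^{-\sqrt k/2})$.

## 6 CONCLUSIONS AND FUTURE WORK

For isotropic chaotic dynamics with Gaussian rewards, we determined the value of planning up to the factor $\kappa$, and we attained it with a bounded number of gradient calls per step. Several questions remain. We have not estimated $K$, and we do not know whether an efficient planner can close the gap $1-\kappa$. The model is assumed exact apart from actuator noise. Finally, Assumption 1 gives all reachable directions the same Lyapunov exponent, so systems with a general Lyapunov spectrum are the natural next case.

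## A PROOF OF THE THEOREMS

Constants $c,C$ depend only on $\psi$. Constants $C'$ may also depend on $L,p,M$. For a difference $\Delta$ of two plans, put
$$|\Delta|_t^2=\sum_{j\le t}\chi^{t-j+1}|\Delta_j|^2 .$$
Since $k\le H$, we have $U_k\ge cH\sqrt{mk}$. The lemmas are stated and proved in A.6.

We use one standard fact repeatedly. Suppose that linear functionals of a Gaussian vector are observed in sequence, each chosen as a function of the earlier observations. Then, by induction, the conditional law of the vector is the same as if those functionals had been fixed in advance. We call this *freezing* the functionals.

### A.1 Proof of Theorem 1

**Upper bound.** Fix a planner with lookahead $k$ and condition on its internal randomness.

Partition $\mathbb R^m$ into nested dyadic cubes, where level $\ell$ has side $2^{-\ell}/\sqrt m$ and diameter $2^{-\ell}$. The level-0 cubes that meet the unit ball lie in the ball of radius 2. By comparing volumes, there are at most $(2\sqrt{2\pi e})^m\le9^m$ of them. Set
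$$\ell(i)=\lceil(\lambda(i+1)+2\log k)/\log2\rceil .$$
Let $Y_t$ list, for $0\le i<k_t$, the level-$\ell(i)$ cube containing $a_{t-i}$. Put $I_t=I(\theta_t;Y_t\mid\theta_{<t})$.

*Step 1: reward costs information.* Form $\hat a$ from $(a_1,\dots,a_t)$ by replacing each of the last $k_t$ actions with a fixed admissible point of its cube. Then $|a-\hat a|_t^2\le k^{-3}$.

The actions up to step $t-k$ are determined by $\theta_{<t}$. So we can apply Lemma 2(c) conditionally on $\theta_{<t}$, with $\rho=k^{-3/2}$ and $R=C\chi^{k/2}$. It gives $\mathbb E|r_t(a)-r_t(\hat a)|\le C\sqrt m$.

Moreover, $\hat a$ is a function of $(\theta_{<t},Y_t)$, and $\theta_t$ is independent of $\theta_{<t}$. Hence $I(\theta_t;\hat a)\le I_t$, and Lemma 3 gives
$$\mathbb E\,r_t(a)\le\sqrt{(D+\eta_k)I_t}+C\sqrt m\log k,\qquad\eta_k\to0. \tag{8}$$

*Step 2: information is limited.* Given $Y_{t-1}$, the list $Y_t$ is obtained by refining the old cubes and choosing one new cube. The logarithm of the number of choices is at most
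$$m\log9+m\log2\Big(\ell(0)+\sum_{i=1}^{k_t-1}\big(\ell(i)-\ell(i-1)\big)\Big)\le B_t:=m(\lambda k_t+2\log k+3).$$
Taking $Y_0$ empty, we get
$$I_t=\mathrm{Ent}(Y_t\mid\theta_{<t})-\mathrm{Ent}(Y_t\mid\theta_{\le t})\le B_t+\mathrm{Ent}(Y_{t-1}\mid\theta_{\le t-1})-\mathrm{Ent}(Y_t\mid\theta_{\le t}).$$
The entropies telescope, so $\sum_{t\le T}(I_t-B_t)\le0$ for every $T$.

*Step 3: summation.* By concavity, $\sqrt{I_t}\le\sqrt{B_t}+(I_t-B_t)/(2\sqrt{B_t})$. The weights $1/\sqrt{B_t}$ are nonincreasing, so summation by parts yields $\sum_t\sqrt{I_t}\le\sum_t\sqrt{B_t}$. Together with (8), this gives
$$V_k\le\sqrt{1+\eta_k/D}\;U_k+CH\sqrt m\log k .$$
The right side is at most $(1+\varepsilon)U_k$ for large $k$.

**Lower bound.** Assume $\varepsilon<\kappa$. For use in Theorem 2, we allow each executed action to be perturbed by noise that is independent of the rewards and has norm at most $\chi^{-k/2}$.

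Block $T$ reads the rewards up to step $T+L$ and changes only actions with $j>T+L-k$. So CAP has lookahead $k$. Each block uses $pM$ gradient calls. The revisions of any action, including trial ones with $|y|\le1$, sum to at most $\chi^{-w/2}/(\sqrt\chi-1)$. For large $k$, both this sum and the noise are at most $1/4$. Thus all plans considered are admissible.

*Step 1: choice of parameters.* We have $s^2|S''(s)|=\sum_{i=1}^L\omega(\chi^is)$. Substituting $s=\chi^{-l}e^\tau$ gives
$$\int_{\chi^{-L}}^1\sqrt{|S''(s)|/2}\,ds=\sum_{l=1}^L\int_0^{2\lambda}\Big(\frac12\sum_{i=1-l}^{L-l}\omega(\chi^ie^\tau)\Big)^{1/2}d\tau .$$
By monotone convergence and (6), the $l$-th term tends to $\kappa\sqrt{D\lambda}$ as $\min(l,L-l)\to\infty$. So for all large $L$, the integral exceeds $(\kappa-\varepsilon/4)L\sqrt{D\lambda}$. Fix such an $L$, large enough also for Step 3.

Put $c_i=S'(2q_i)$ and $c_0=0$. This sequence is strictly increasing. Define the positive definite $p\times p$ matrix
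$$\Sigma_{ij}=c_{\min(i,j)}+\mathbf 1_{i=j}\,(S'(0)-c_i)/M .$$
Let $\Sigma=\Lambda\Lambda^\top$ be its Cholesky factorization, and set
$$\beta=\Lambda^{-1}(c_1,\dots,c_p)^\top,\qquad v=\sum_{i=1}^p\beta_i\sqrt{q_i-q_{i+1}} . \tag{9}$$
As $M\to\infty$, we have $\Lambda_{ij}\to\sqrt{c_j-c_{j-1}}$ for $j\le i$, and hence $\beta_i\to\sqrt{c_i-c_{i-1}}$. Therefore
$$v\to\sum_{i=1}^p\sqrt{(c_i-c_{i-1})(q_i-q_{i+1})}.$$
By the mean value theorem, the terms with $1<i<p$ form a Riemann sum that converges to the integral above as $p\to\infty$. We can thus fix $p$, and then $M$, so that $v\ge(\kappa-\varepsilon/4)L\sqrt{D\lambda}$.

*Step 2: the gain of a block.* Consider a block that is not skipped. Let $a^-$ and $a^+$ be the plans just before and just after its revision. The plan $a^-$ is independent of $\theta_{T+1},\dots,\theta_{T+L}$. Condition on it and apply Lemmas 4 and 5. For large $K$, we obtain
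$$\mathbb E\sum_{t=T+1}^{T+L}r_t(a^+)\ge(\kappa-\varepsilon/2)\,L\sqrt{D\lambda N}-C'. \tag{10}$$

*Step 3: later changes cost little.* Let $a^\infty$ be the executed plan, and let $t$ belong to this block. By (3), any block $T'$ changes the plan by at most $\chi^{(t-T')/2}$ in $|\cdot|_t$. Later noise affects only steps $j>T+L-k$, so it contributes at most $C\chi^{(t-T-L)/2}$. Hence
$$|a^\infty-a^+|_t\le\rho:=C\chi^{(t-T-L)/2}.$$
Both $a^+$ and $a^\infty$ agree with $a^-$ up to step $t-k$, and both lie within $C\chi^{L/2}\rho$ of it. Lemma 2(c), applied conditionally on $a^-$, gives
$$\mathbb E|r_t(a^\infty)-r_t(a^+)|\le C\chi^{(t-T-L)/2}\sqrt{mk_tL}.$$
The sum over the block is at most $C\sqrt{mk_{T+L}L}$. Since $T\ge L$, we have $k_{T+L}\le2k_t$ throughout the block. So the total loss over all blocks is at most $CU_k/\sqrt L$. Here $C$ depends only on $\psi$, and we take $L$ so large that the loss is at most $\varepsilon U_k/4$.

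*Step 4: summation.* A reward outside the processed blocks is never read, so it has mean zero under $a^\infty$. Apart from fewer than $L$ final steps, such steps satisfy $k_t\le w+L+p(M+1)$. Within a processed block, $N\ge m(k_t-w-L)$. Summing (10) therefore gives
$$\mathbb EJ(a^\infty)\ge(\kappa-3\varepsilon/4)U_k-C'H\sqrt{mw}-C'\sqrt{mk}.$$
The last two terms are at most $C'k^{-1/4}U_k$. Enlarging $K$ completes the proof. ∎

### A.2 Proof of Corollary 1

By Lemma 1, $\omega(s)=\int(us)^2e^{-us}\mu(du)$, where $\mu$ has mass $D$. The function $P$ has period $2\lambda$. Its Fourier coefficients are
$$\frac1{2\lambda}\int_0^{2\lambda}P(\tau)e^{-\mathrm il\xi\tau}d\tau=\frac1D\int_0^\infty\omega(s)s^{-\mathrm il\xi}\frac{ds}s=\Gamma(2-\mathrm il\xi)\,\frac1D\int u^{\mathrm il\xi}\mu(du).$$
Thus $P$ has mean 1, and Jensen's inequality gives $\kappa\le1$. By Parseval's identity, the mean of $(P-1)^2$ is at most $2\sum_{l\ge1}|\Gamma(2+\mathrm il\xi)|^2$.

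For $P\ge0$, we have
$$\sqrt P=1+\tfrac12(P-1)-\tfrac12(\sqrt P-1)^2\ge1+\tfrac12(P-1)-\tfrac12(P-1)^2 .$$
Average this over a period and use
$$|\Gamma(2+\mathrm i\xi)|^2=\frac{\pi\xi(1+\xi^2)}{\sinh\pi\xi}=\prod_{j\ge2}(1+\xi^2/j^2)^{-1}.$$
This proves the bound, and the product shows that the series increases with $\chi$. At $\chi=2,4,10$ the series is below $2.1\cdot10^{-9}$, $4.1\cdot10^{-4}$ and $0.028$, respectively. ∎

### A.3 Proof of Proposition 1

After enlarging $C$, we may assume $\delta\le\delta_0:=\min(1,\psi(8)/8)$. Reachable pairs satisfy $|z-z'|^2\le8$.

Write $z_1-z_2=tv$ and $z_3-z_4=t'v'$, with unit vectors $v,v'$ and $t,t'\in(0,3]$. Put $b=z_2-z_4$ and $\pi=(b,v,v',t,t')$. For a row $g$ of $\sqrt\chi\,W$, let
$$F(g;\pi)=\mathrm{Re}\Big[e^{\mathrm i\langle g,b\rangle}\,\frac{e^{\mathrm it\langle g,v\rangle}-1}{t}\,\frac{e^{-\mathrm it'\langle g,v'\rangle}-1}{t'}\Big].$$
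Let $Z(\pi)$ be the average of $F$ over the $n$ rows, minus its expectation for fixed $\pi$. Expanding the squares shows that the left side of (1) equals $2tt'|Z(\pi)|$. So we need $|Z(\pi)|\le\delta/2$ for every reachable $\pi$.

Since $|F|\le|\langle g,v\rangle\langle g,v'\rangle|$, Bernstein's inequality gives $\Pr(|Z(\pi)|>\delta/8)\le2e^{-cn\delta^2}$ for fixed $\pi$. The event $\Omega=\{\|W\|\le n\}$ fails with probability at most $e^{-n}$. On $\Omega$, the function $Z$ is $Cn^3$-Lipschitz.

*Four fixed plans.* Their $4H$ state-action pairs can be generated one at a time, each from the products of $W$ with earlier ones. Orthonormalize them in this order, padding to $4H$ vectors if necessary. By freezing, the images of these vectors under $W$ are independent standard Gaussian vectors.

In this basis, take a net of mesh $c\delta n^{-3}$ for all $\pi$ whose vectors lie in the span and satisfy $|b|\le3$. It has at most $n^{CH}$ points. Hence, outside an event of probability at most $2n^{CH}e^{-cn\delta^2}$, the event $\Omega$ implies $|Z|\le\delta/4$ for all these $\pi$.

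*All plans.* Fix $h$. Write a pair of distinct plans of length $h$ as $(a,a+\tau u)$, with $|u|=1$ and $\tau>0$. On $\Omega$, the map $a\mapsto z_h(a)$ has first and second derivatives bounded by $n^{CH}$. Therefore $z_h(a)$ and
$$\phi(a,u,\tau)=\frac{z_h(a+\tau u)-z_h(a)}\tau=\int_0^1Dz_h(a+s\tau u)\,u\,ds$$
are $n^{CH}$-Lipschitz in $(a,u,\tau)$.

Take a net of admissible triples $(a,u,\tau)$ of mesh $n^{-C_1H}$, where $C_1$ is a large constant. Apply the bound for four fixed plans to every pair of net triples and every $h$. The total failure probability is at most
$$e^{-n}+\exp(CmH^2\log n-cn\delta^2)\le e^{-H}.$$

On the remaining event, we prove (1) by induction on $h$. If it holds before step $h$, then by Lemma 2(a) each earlier step maps a squared distance $s\le8$ to at least $\psi(s)-\delta s/2\ge\delta_0s/2$. Thus $|\phi|^2\ge(\delta_0/2)^H$, and the direction $\phi/|\phi|$ is also $n^{CH}$-Lipschitz. For large $C_1$, every $\pi$ reachable at step $h$ is then within $c\delta n^{-3}$ of one that arises from the net. Hence $|Z(\pi)|\le\delta/2$. ∎

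### A.4 Proof of Theorem 2

Condition on the controller's internal randomness, and let $\tilde a$ be the executed plan. Each $\tilde a_h$ lies in the unit ball. Given $\theta$ and $\tilde a_{<h}$, it is uniform in a ball of radius $\sigma$. Comparing differential entropies gives $I(\theta;\tilde a_h\mid\tilde a_{<h})\le m\log(1/\sigma)$. Since the $\theta_t$ are independent,
$$\sum_tI(\theta_t;\tilde a)\le I(\theta;\tilde a)\le Hm\log(1/\sigma).$$
Lemma 3 and the Cauchy–Schwarz inequality bound the expected return by
$$H\sqrt{(D+\eta_k)m\log(1/\sigma)}+CH\sqrt m\log k .$$
As $\log(1/\sigma)\ge\lambda k$, the upper bound follows.

For the lower bound, note that $\sigma\le\chi^{-k/2}$. So A.1 applies, with $\varepsilon/2$ in place of $\varepsilon$. It remains to use $U_k\ge(H-k)\sqrt{Dm(\log(1/\sigma)-\lambda)}$ and to enlarge $K$. ∎

### A.5 Proof of Proposition 2

(a) By Lemma 2(a), each step multiplies squared distances by at most $(1+\chi)/2$. Summing a geometric series gives
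$$\mathbb E(J(a)-J(a'))^2\le\frac{1+\chi}{1-\chi}\sum_j|a_j-a_j'|^2 .$$
By the Sudakov–Fernique inequality, $\mathbb E\max J\le\sqrt{(1+\chi)/(1-\chi)}\;\mathbb E\max_a\sum_j\langle g_j,a_j\rangle$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^m$. The last expectation is at most $H\sqrt m$.

(b) By freezing, the posterior mean $\bar\theta_t$ is the projection of $\theta_t$ on the span of the queried states, and $\mathbb E|\bar\theta_t|^2\le Q$. By Lemma 2(a),
$$\mathbb E\,r_t(a)=\mathbb E\langle\bar\theta_t,x_{t+1}(a)-x_{t+1}(0)\rangle\le\sqrt{Q\bar D}.$$

(c) Each $J(a)-J(0)$ is a centered Gaussian variable of variance at most $\bar DH$. The maximum of $Q$ such variables has mean at most $\sqrt{2\bar DH\log Q}$. ∎

### A.6 Lemmas

Except in Lemma 2(a), we assume $\chi>1$, $k\ge2$ and $\delta\le1/k$.

**Lemma 1.** *The limit (2) exists and satisfies the stated functional equation. Moreover, $\Psi(s)=\int(1-e^{-us})\mu(du)$, where $\mu$ has mass $D$, first moment 1 and a finite second moment.*

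*Proof.* The functions $\Psi_j(s)=\psi^{\circ j}(\chi^{-j}s)$ decrease in $j$, because $\psi(s)\le\chi s$. They satisfy $\Psi_{j+1}(s)=\psi(\Psi_j(s/\chi))$. This gives the limit and the functional equation.

Let $b=|\psi''(0)|/2$, so that $\psi(s)\ge\chi s-bs^2$. By induction on $j$,
$$s-\frac{b}{\chi^2-\chi}\,s^2\le\Psi_j(s)\le s .$$
Bernstein functions are closed under composition and pointwise limits. A bounded Bernstein function that vanishes at $0+$ has the stated form with a finite measure $\mu$ (Schilling et al., 2012, Chapter 3). The displayed bounds give the two moments. Finally, the mass $\Psi(\infty)$ is a positive fixed point of $\psi$, so it equals $D$. □

**Lemma 2.** *For two plans, let $A_h=|x_h-x_h'|^2$ and $s_h=A_h+|a_h-a_h'|^2$.*

*(a) We have $|A_{h+1}-\psi(s_h)|\le\delta s_h/2$ and $A_h\le\bar D$.*

*(b) If the plans agree up to step $t-k$, then $A_{t+1}\le2|a-a'|_t^2$.*

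*(c) Let $\mathcal A$ be a fixed set of plans that agree up to step $t-k$, with $|\cdot|_t$-diameter at most $R$. For $0<\rho\le R$,*
$$\mathbb E\sup_{a,a'\in\mathcal A,\ |a-a'|_t\le\rho}|r_t(a)-r_t(a')|\le C\rho\sqrt{mk_t\,(1+\log(R/\rho))}.$$

*Proof.* (a) Take $z_3=z_2$ and $z_4=z_1$ in (1) to get the first claim. It implies $A_{h+1}\le\psi(\infty)+(A_h+4)/2$, and the second claim follows by induction.

(b) Iterate $A_{h+1}\le\chi(1+\delta/2)s_h$ and use $(1+\delta/2)^k\le2$.

(c) By (b), the increments of $r_t$ have standard deviation at most $\sqrt2\,|a-a'|_t$. The covering number of $\mathcal A$ at radius $\epsilon\le R$ is at most $(3R/\epsilon)^{mk_t}$. Dudley's bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) shows that the left side is at most $C\int_0^\rho\sqrt{mk_t\log(3R/\epsilon)}\,d\epsilon$, which gives the claim. □

**Lemma 3.** *There is a sequence $\eta_k\to0$, depending only on $\psi$, such that every random plan $a$ satisfies*
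$$\mathbb E\,r_t(a)\le\sqrt{(D+\eta_k)\,I(\theta_t;a)}+C\sqrt m\log k .$$

*Proof.* Fix a $(1/k)$-net of the unit ball with at most $(3k)^m$ points. Let $Y$ list the nearest net points to the last $\min(t,\lceil\log k\rceil)$ actions among $a_1,\dots,a_t$. Then $\mathrm{Ent}(Y)\le Cm\log^2k$.

Let $\vartheta=\psi'(D)<1$. By concavity, $\psi(s)\le D+\vartheta(s-D)$. For two plans with the same $Y$, Lemma 2(a) therefore gives $A_{h+1}-D\le\vartheta(A_h-D)+C/k$ on the listed steps. Hence
$$A_{t+1}\le D+\eta_k,\qquad\eta_k=\bar D\,\vartheta^{\log k}+C/k .$$

Put $x=x_{t+1}(a)$ and $\bar x=\mathbb E[x\mid Y]$. A variance is half the mean squared distance between two independent copies. So $\mathbb E|x-\bar x|^2\le(D+\eta_k)/2$ and $\mathbb E|\bar x-\mathbb Ex|^2\le\bar D/2$.

A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to the standard Gaussian law. Hence $\mathbb E\,|\mathbb E[\theta_t\mid X]|^2\le2I(\theta_t;X)$ for any random variable $X$. Now apply the Cauchy–Schwarz inequality to both terms of
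$$\mathbb E\langle\theta_t,x\rangle=\mathbb E\big\langle\mathbb E[\theta_t\mid a],\,x-\bar x\big\rangle+\mathbb E\big\langle\mathbb E[\theta_t\mid Y],\,\bar x-\mathbb Ex\big\rangle .\qquad\square$$

For a function $F(y,y')$ on the product of two unit balls, let $\|F\|$ be the supremum of $|F|$, $|\nabla_yF|$, $|\nabla_{y'}F|$ and the operator norm of $\nabla_y\nabla_{y'}F$. For a given block, let $X(y)$ stack the states $x_{T+2},\dots,x_{T+L+1}$ of the plan $a(y)$. Then $G(y)=\langle\theta,X(y)\rangle$ for a standard Gaussian vector $\theta$. Put
$$\eta=\big\|\,|X(y)-X(y')|^2-S(|y-y'|^2)\,\big\| .$$

**Lemma 4.** *If $k\delta+\chi^{-w}\le1/C'$, then $\eta\le C'(k\delta+\chi^{-w})$.*

*Proof.* Let $\gamma_h=\chi^{h-T-1}$ and $h_*=T-w+1$. Define $A_h=|x_h(y)-x_h(y')|^2$ and $\alpha_h=|a_h(y)-a_h(y')|^2$. We compare $A_h$ with
$$\bar A_h=\gamma_h\sum_{j\in\mathcal W,\,j<h}|y_j-y_j'|^2\quad(h\le h_*),\qquad\bar A_h=\Psi(\gamma_h|y-y'|^2)\quad(h>h_*).$$
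Throughout, $\gamma_h\le\chi^L$ and $\|\bar A_h+\alpha_h\|\le C'\gamma_h$.

Let $F,\bar F\ge0$ have norm at most $R$, and let $\varphi$ be $\psi$ or $\Psi$. The chain rule gives
$$\|\varphi(F)-\varphi'(0)F\|\le CR^2,\qquad\|\psi(F)-\psi(\bar F)\|\le(\chi+CR+CR^2)\,\|F-\bar F\|. \tag{11}$$
Here we used $0\le\psi'\le\chi$ and the boundedness of $\psi''$, $\psi'''$ and $\Psi''$.

For $h<h_*$, we have $\bar A_{h+1}=\chi(\bar A_h+\alpha_h)$. For $h\ge h_*$, we have $\alpha_h=0$. Also $\bar A_{h_*+1}=\Psi(\chi\bar A_{h_*})$, and $\bar A_{h+1}=\psi(\bar A_h)$ for $h>h_*$. By the first bound in (11),
$$\|\psi(\bar A_h+\alpha_h)-\bar A_{h+1}\|\le C'\gamma_h^2\,\mathbf 1_{h\le h_*}.$$

The true recursion is $A_{h+1}=\psi(A_h+\alpha_h)+\mathcal E(z_h(y),z_h(y'))$. By Lemma 2(b), the map $y\mapsto z_h(y)$ is $\sqrt{2\gamma_h}$-Lipschitz. By (1), the mixed derivative of the last term therefore has norm at most $2\delta\gamma_h$. This term and its first derivatives vanish on the diagonal $y=y'$, so its full norm is at most $C\delta\gamma_h$.

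Put $\epsilon_h=\|A_h-\bar A_h\|/\gamma_h$, which vanishes at $h=\min\mathcal W$. As long as $\epsilon_h\le1$, the second bound in (11) gives
$$\epsilon_{h+1}\le(1+C'\gamma_h)\,\epsilon_h+C'\delta+C'\gamma_h\mathbf 1_{h\le h_*}.$$
There are at most $k$ steps up to $h=T+L$. Moreover, $\sum_h\gamma_h\le C'$ and $\sum_{h\le h_*}\gamma_h\le C\chi^{-w}$. By induction, $\epsilon_h\le C'(k\delta+\chi^{-w})\le1$ throughout. Summing over $h=T+2,\dots,T+L+1$ proves the lemma. □

**Lemma 5.** *Let $N>p(M+1)$ and $\eta\le1/C'$. With $v$ as in (9), the output $\hat y$ of lines 5–11 satisfies*
$$\mathbb E\,G(\hat y)\ge(v-C'\eta)\sqrt N-C'.$$

*Proof.* Let $\mathcal V_i$ be the subspace used in line 9 of round $i$, and let $\Pi_i$ be the projection onto $\mathcal V_i^\perp$. All the vectors $u_l$ and $e_i$ are orthonormal. So the following facts hold whatever the values of $G$.

* All probes, and $\hat y$, have squared norm $q_1=1/2$.
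* A probe of round $i$ is at squared distance $2q_i$ from $\hat y$, and from every other probe of round $i$ or later.
* The probes of rounds $1,\dots,i$ lie in $\mathcal V_i$.
* $\langle\hat y,e_i\rangle=\sqrt{q_i-q_{i+1}}$.

The loop depends on $\theta$ only through the linear observations $\Pi_ig_i$. Freeze these functionals, together with $\hat y$.

Differentiating $|X(y)-X(y')|^2$ shows that, up to errors of norm at most $\eta$,
$$\mathrm{Cov}(\nabla G(z),\nabla G(z'))=S'(|z-z'|^2)\,\mathrm{Id}+2S''(|z-z'|^2)\,(z-z')(z-z')^\top,$$
$$\mathrm{Cov}(G(y)-G(0),\nabla G(z))=S'(|y-z|^2)\,(y-z)+S'(|z|^2)\,z .$$
The projection $\Pi_i$ annihilates the probes of rounds up to $i$. So for $j,j'\le i$, with the same errors,
$$\Pi_i\,\mathrm{Cov}(g_j,g_{j'})=\Sigma_{jj'}\Pi_i,\qquad\Pi_i\,\mathrm{Cov}(G(\hat y)-G(0),g_j)=c_j\,\Pi_i\hat y. \tag{12}$$

Define $\zeta_i=\Pi_i\sum_{j\le i}(\Lambda^{-1})_{ij}\,g_j$. Since $\Pi_i\Pi_j=\Pi_i$ for $j\le i$, the vector $\zeta=(\zeta_i)_i$ is an invertible triangular transform of the observations. By (12), it has two properties.

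* Its frozen covariance is within $C'\eta$, in operator norm, of the identity on $\bigoplus_i\mathcal V_i^\perp$.
* Its frozen covariance with $G(\hat y)-G(0)$ is within $C'\eta$ of the vector $(\beta_i\Pi_i\hat y)_i$.

In the actual run, $g_j\in\mathcal V_i$ for $j<i$. Hence $\zeta_i=\Pi_ig_i/\Lambda_{ii}=|\zeta_i|\,e_i$. The formula for a Gaussian conditional mean now gives
$$\Big|\,\mathbb E[G(\hat y)-G(0)\mid\text{observations}]-\sum_i\beta_i\sqrt{q_i-q_{i+1}}\;|\zeta_i|\,\Big|\le C'\eta\,|\zeta|. \tag{13}$$

Given the earlier rounds, $\zeta_i$ is Gaussian on $\mathcal V_i^\perp$. Its mean has norm at most $C'\eta\sum_{j<i}|\zeta_j|$, and its covariance is within $C'\eta$ of the identity. In particular, $\zeta_i\ne0$ almost surely, so line 9 is well defined.

A standard Gaussian vector in dimension $N'$ has mean norm between $\sqrt{N'-1}$ and $\sqrt{N'}$, and $\dim\mathcal V_i\le p(M+1)$. By induction on $i$,
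$$\big|\,\mathbb E|\zeta_i|-\sqrt N\,\big|\le C'(\eta\sqrt N+1).$$
Taking expectations in (13) and using $\mathbb E\,G(0)=0$ completes the proof. □
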